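\documentclass[10pt,journal,onecolumn,romanappendices]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Pe}{P_\mathrm{e}}
\newcommand{\Peb}{\overline{P}_\mathrm{e}}
\newcommand{\Lc}{\Lambda_\mathrm{c}}
\newcommand{\Ex}{E_\mathrm{x}}
\newcommand{\Rx}{R_\mathrm{x}}
\newcommand{\cx}{c_\mathrm{x}}
\newcommand{\EII}{E_\mathrm{II}}
\newcommand{\Epk}{E_\mathrm{pk}}
\newcommand{\dcr}{d_\mathrm{crit}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
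\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\zeff}{\bz_\mathrm{eff}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Expurgated Modulo-Lattice Error Exponents\\
via Non-Voronoi Fundamental Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dithering and linear scaling turn the additive white Gaussian noise
(AWGN) channel into a modulo-lattice channel that retains the random
coding error exponent. At low rates, the bound of Swannack, Erez and
Wornell for this channel lies below the AWGN expurgated exponent, and
they conjectured that the gap cannot be closed. It is shown that the
gap closes, at every rate and signal-to-noise ratio (SNR), when a
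vanishing fraction of the Voronoi region is replaced by other coset
representatives and power is averaged over the dither. When every
transmitted vector must meet the power constraint, a non-Voronoi
region still improves strictly on the earlier bound wherever there is
a gap, and closes it in the upper part of that range of rates. For
Voronoi regions the answer depends on the lattice. The conjecture
holds for lattices that are good for covering if $\SNR>8\ln 2$. Other
lattices, with power averaged over the dither, approach the AWGN
exponent at every SNR as the rate tends to zero.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{hannon's} 1959 study of the additive white Gaussian
noise (AWGN) channel \cite{Shannon} contains two lower bounds on the
error exponent. One is obtained from random spherical codes. The
other, which is larger below a certain rate $\Rx$, is obtained from
spherical codes with large minimum distance. Gallager \cite{Gallager}
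rederived it by discarding bad codewords, and it is known as the
expurgated exponent. To our knowledge it has not been improved.

Erez and Zamir \cite{EZ} showed that nested lattice codes with lattice
decoding achieve the capacity of this channel. Their scheme uses a
dither and a linear scaling to create an additive noise channel modulo
a shaping lattice $\Lambda$, called the mod-$\Lambda$ channel. The
same transformation removes interference known to the transmitter,
however strong \cite{ESZ}. Exponents for the mod-$\Lambda$ channel are
therefore also exponents for Costa's dirty-paper channel \cite{Costa}.

Liu, Moulin and Koetter \cite{LMK} proved that, with a rate-dependent
scaling, the mod-$\Lambda$ channel attains the AWGN random coding
exponent. Swannack, Erez and Wornell \cite{SEW} explained this
geometrically and treated low rates by imposing a minimum distance on
the code. Their exponent is smaller than the expurgated exponent at
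every rate below $\Rx$, because the minimum distance known to be
attainable in Euclidean space is smaller than that on the sphere. They
asked whether the mod-$\Lambda$ channel attains the expurgated
exponent at all rates. They conjectured that it does not, even with
maximum likelihood decoding, and suggested that a nonlinear receiver
might help \cite[Sec.~VIII]{SEW}. More recently, Tamir and Merhav
\cite{TM} derived expurgated exponents for random binning on the
dirty-paper channel. Their bounds concern interference of finite power
and depend on that power.

The bounds of \cite{SEW} take the transmitted vector in the Voronoi
region of a lattice that is good for covering. The present work shows
that this choice is responsible for the loss. We apply expurgation to
the fundamental region: the few points that produce harmful self-noise
are exchanged for other points of the same cosets. The shaping lattice
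can be any lattice that is good for covering, the dither is uniform,
and the receiver is a linear scaling followed by closest coset
decoding. With power averaged over the dither, the scheme attains the
expurgated exponent at every rate up to $\Rx$ and every
signal-to-noise ratio (Theorem~\ref{thm:avg}).

The exchanged points have large energy, so we also consider
fundamental regions that lie inside the ball allowed by the power
constraint. Here we obtain an exponent that is strictly larger than
that of \cite{SEW} at every rate below $\Rx$. It equals the expurgated
exponent on an interval ending at $\Rx$, which includes all rates up
to $\Rx$ of at least half a bit (Theorem~\ref{thm:peak} and
Corollary~\ref{cor:peak}). At high SNR, some loss at the lowest rates
is unavoidable for such regions (Theorem~\ref{thm:conv}).

Finally we return to Voronoi regions. For lattices that are good for
covering and $\SNR>8\ln2$, we prove the conjecture of \cite{SEW}, for
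linear and nonlinear receivers alike (Theorem~\ref{thm:conv}). Without
the covering hypothesis, and with power averaged over the dither,
Voronoi regions attain the AWGN exponent in the limit of zero rate
(Theorem~\ref{thm:vor}).

\section{The AWGN Channel: Error Exponents at Low Rates}

The channel is $\by=\bx+\bz$ in $\RR^n$. We normalize the signal power
to one, so that $\bz$ has independent Gaussian components of mean zero
and variance $1/\SNR$. Logarithms are natural, and the capacity is
$C=\frac12\log(1+\SNR)$. Throughout, $\SNR>0$ and the rate $R>0$ are
fixed as $n\to\infty$, and
\begin{equation*}
 r=e^{-R}.
\end{equation*}
We write $\cB(t)$ for the closed ball of radius $t$ about the origin.
For fixed $t>0$,
\begin{equation}\label{eq:vol}
 \vol\cB\bigl(t\sqrt n+O(1)\bigr)=(2\pi e t^2)^{n/2}e^{o(n)}.
\end{equation}

The expurgated exponent is
\begin{equation*}
 \Ex(R)=\frac{\SNR}{4}\Bigl(1-\sqrt{1-r^2}\Bigr),\qquad 0<R\le\Rx,
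\end{equation*}
where\footnote{The expression for $\Rx$ printed in \cite{SEW} has
$\SNR$ in place of $\SNR^2$.}
\begin{equation*}
 \Rx=\frac12\log\left(\frac12+\frac12\sqrt{1+\frac{\SNR^2}{4}}\right).
\end{equation*}
The magnitude of its slope,
\begin{equation}\label{eq:rho}
 \rho(R)=\frac{\SNR\,r^2}{4\sqrt{1-r^2}},
\end{equation}
decreases in $R$ and equals one at $\Rx$. We let $E_\mathrm{AWGN}(R)$
denote $\Ex(R)$ for $R\le\Rx$, and the random coding exponent for
$\Rx<R<C$.

\section{The Mod-$\Lambda$ Channel with a General Fundamental Region}

Let $\Lambda\subset\RR^n$ be a lattice with Voronoi region $\cV$, with
ties on the boundary broken so that its translates partition $\RR^n$.
Let $V(\Lambda)=\vol\cV$. The effective radius of $\Lambda$ is the
radius of a ball of volume $V(\Lambda)$. A sequence of lattices is
\emph{good for covering} if the ratio of covering radius to effective
radius tends to one. Such sequences exist \cite{Rogers}, and they are
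also good for quantization.

A \emph{fundamental region} is a bounded measurable set $\cF$ that
contains one point of each coset of $\Lambda$. We write $[\bv]_\cF$
for its point in $\bv+\Lambda$. The transformation of \cite{EZ}
applies to any such region. Given a dither $\bu$, uniform on $\cF$ and
known at both ends, the transmitter sends $\bx=[\bv-\bu]_\cF$. The
receiver forms\footnote{This is $\alpha$ times the output used in
\cite{SEW}.}
\begin{equation}\label{eq:chan}
 \by'=\alpha\by+\bu\equiv\bv+\zeff \pmod\Lambda,\qquad
 \zeff=\alpha\bz-(1-\alpha)\bx,
\end{equation}
with $0<\alpha\le1$. For every $\bv$, the vector $\bx$ is uniform on
$\cF$. We distinguish two power constraints:
\begin{itemize}
\item \emph{Average:} $\E\|\bx\|^2\le n$ for $\bx$ uniform on $\cF$.
\item \emph{Peak:} $\cF\subset\cB(\sqrt n)$.
\end{itemize}
For Voronoi regions of lattices that are good for covering, the two
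agree up to a scale factor $1+o(1)$.

A nested lattice code consists of the cosets $\Lc/\Lambda$ for a
lattice $\Lc\supset\Lambda$. Its rate is $\frac1n\log|\Lc/\Lambda|$.
The \emph{closest coset decoder} finds the point of $\Lc$ nearest to
$\by'$ and reduces it modulo $\Lambda$. Counting ties as errors, its
error probability given $\bx$ is
\begin{equation}\label{eq:pe}
 \Pe(\bx)=\pr\bigl(\dist(\zeff,\Lc\setminus\Lambda)\le
 \dist(\zeff,\Lambda)\bigr).
\end{equation}
This is defined for all $\bx\in\RR^n$ and depends only on
$(1-\alpha)\bx$ modulo $\Lambda$. We write $\Peb$ for the error
probability averaged over messages and dither. A sequence of schemes
\emph{attains} the exponent $E$ at rate $R$ if, for large $n$, its
rates are at least $R$ and $\Peb\le e^{-nE+o(n)}$.

The known results are as follows. Define
\begin{equation}\label{eq:EII}
 \EII(R)=\frac{\SNR}{8}d^2-\log\Bigl(d\sqrt{1-d^2/4}\Bigr)-R,
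 \qquad d=\max\{r,\dcr\},
\end{equation}
where $\dcr^2=2+4/\SNR-2\sqrt{1+4/\SNR^2}$.

\begin{prop}[\cite{LMK,SEW}]\label{prop:known}
With $\cF=\cV$, lattices that are good for covering and have unit
second moment per dimension, and a suitable scaling, the mod-$\Lambda$
channel attains the AWGN random coding exponent for $0<R<C$. It
attains $\EII(R)$ for $0<R\le\Rx$.
\end{prop}

The second statement is \cite[Thm.~5 and Cor.~2]{SEW}, and it is the
bound that we improve. As $R\to0$, $\EII(R)$ tends to
$\SNR/8+\frac12\log\frac43$ when $\SNR\ge8/3$, whereas $\Ex(R)$ tends
to $\SNR/4$.

\section{Geometric Derivation of the Expurgated Exponent}

\subsection{Conditioning on the Transmitted Vector}

The analysis in \cite{SEW} averages over the self-noise
$(1-\alpha)\bx$. We hold it fixed, in order to identify the points
$\bx$ that cause errors. It is convenient to describe the scaling by a
parameter $c\in(0,1)$, with
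\begin{equation}\label{eq:param}
 \alpha=\frac{2(1-c)}{2-c},\qquad a=\frac{\SNR}{8(1-c)}.
\end{equation}

\begin{lemma}\label{lem:pair}
For every $\bx\in\RR^n$,
\begin{equation*}
 \Pe(\bx)\le e^{ac^2\|\bx\|^2}
 \sum_{\bw\in\Lc\setminus\Lambda}e^{-a\|\bw+c\bx\|^2}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
An error requires $\|\zeff-\bw\|\le\|\zeff\|$ for some
$\bw\in\Lc\setminus\Lambda$, that is,
\begin{equation*}
 \langle\bz,\bw\rangle\ge
 \frac{\|\bw\|^2+2(1-\alpha)\langle\bx,\bw\rangle}{2\alpha}.
\end{equation*}
By the Chernoff bound with parameter $\SNR/2$, the probability of this
event is at most
\begin{equation*}
 \exp\left(-\frac{\SNR}{8}\left[\frac{2-\alpha}{\alpha}\|\bw\|^2
 +\frac{4(1-\alpha)}{\alpha}\langle\bx,\bw\rangle\right]\right)
 =e^{-a(\|\bw\|^2+2c\langle\bx,\bw\rangle)}.
\end{equation*}
Complete the square and sum over $\bw$.
\end{IEEEproof}

The points $\bx+\bw$ represent the competing messages, and
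$\|\bw+c\bx\|$ is their distance from $(1-c)\bx$. At rate $R$ the
lattice $\Lc$ has effective radius about $r\sqrt n$. One therefore
expects a slightly smaller ball around $(1-c)\bx$ to contain no
competitor, for most $\bx$. This suggests the exponent $a(r^2-c^2)$.
Since $r^2=2\cx-\cx^2$ for $\cx=1-\sqrt{1-r^2}$, we have
\begin{equation}\label{eq:key}
 a(r^2-c^2)=\Ex(R)-a(c-\cx)^2.
\end{equation}
The best choice is thus $c=\cx$, and it gives exactly the expurgated
exponent. For this choice $2ar^2=\rho(R)$.

The coincidence has a geometric reason. Let $\sin\theta=r$, so that
$1-\cx=\cos\theta$, and let $\|\bx\|=\sqrt n$. The ball with center
$\bx\cos\theta$ and radius $\sqrt n\sin\theta$ is the smallest ball
containing the spherical cap of half angle $\theta$ around $\bx$. This
is the cap that Shannon's construction keeps free of other codewords.

\subsection{Expurgating the Fundamental Region}

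A point with a nearby competitor cannot simply be deleted, since $\cF$
must represent every coset. It can, however, be moved within its
coset. Suppose that $1-\alpha=j/p$ with $p$ a large prime and $0<j<p$.
As $\bx$ runs through a coset of $\Lambda$, the self-noise
$(1-\alpha)\bx$, taken modulo $\Lambda$, runs through a whole coset of
the much finer lattice $\Lambda/p$. Hence every coset has a
representative whose self-noise is nearly zero modulo $\Lambda$. This
representative may have energy of order $p^2n$, but it is needed so
rarely that the average power is unaffected. This gives our main
result.

\begin{theorem}\label{thm:avg}
Let $0<R\le\Rx$ and $\sin\theta=e^{-R}$. Let $\{\Lambda_n\}$ be any
sequence of lattices that is good for covering, scaled to have
covering radius $\sqrt{n-1}$. For all large $n$ there are a nested
lattice code $\Lc/\Lambda_n$ of rate at least $R$, a scaling
$\alpha_n\to2\cos\theta/(1+\cos\theta)$, and a fundamental region
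$\cF$ of $\Lambda_n$ such that:
\begin{enumerate}
\item $\cF$ meets the average power constraint;
\item $\vol(\cF\setminus\cV)\le2e^{-\sqrt n}\vol\cV$;
\item the closest coset decoder satisfies
$\sup_{\bx\in\cF}\Pe(\bx)\le e^{-n\Ex(R)+o(n)}$.
\end{enumerate}
\end{theorem}
The proof is given in Appendix~\ref{app:avg}.

Suppose now that $\by=\bx+\bs+\bz$, where the interference $\bs$ is
known to the transmitter and is independent of $(\bu,\bz)$. Sending
$\bx=[\bv-\alpha\bs-\bu]_\cF$ again produces \eqref{eq:chan}, with
$\bx$ uniform on $\cF$ \cite{ESZ}. Combining Theorem~\ref{thm:avg}
with Proposition~\ref{prop:known} for $R>\Rx$ gives the following.

\begin{corollary}\label{cor:all}
Under the average power constraint, and with a suitable fundamental
region, the mod-$\Lambda$ channel attains $E_\mathrm{AWGN}(R)$ for all
$0<R<C$. So does the dirty-paper channel with arbitrary interference,
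given a shared dither over which the power is averaged.
\end{corollary}

Any larger exponent would improve on Shannon's bound for the AWGN
channel itself. Indeed, fix $\eta>0$. By Markov's inequality, for some
value of the dither a constant fraction of the messages have energy at
most $(1+\eta)n$ and error probability at most a constant times
$\Peb$. Padded with $\lceil\eta n\rceil$ zeros, these form an ordinary
AWGN code.

\section{Error Exponents Under a Peak Power Constraint}

We now require $\cF\subset\cB(\sqrt n)$. We enlarge $\Lambda$
slightly, so that each coset has several candidate representatives in
the ball, and select one with no nearby competitor.

This selection meets one obstacle. Suppose that the coset lies at
distance $\xi\sqrt n$ from $\Lc$. Then a competitor of norm
$\xi\sqrt n$ is typically common to all the candidates, and its
distance from $(1-c)\bx$ is about $\sqrt{n((1-c)^2+\xi^2)}$. Cosets
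with small $\xi$ are rare, but they contribute a second term to the
exponent. With $a$ as in \eqref{eq:param}, define
\begin{equation}\label{eq:Epk}
 \Epk(R,c)=\min\Bigl\{a(r^2-c^2),\;
 a(1-2c)+\tfrac12\log(2ear^2)\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:peak}
Let $R>0$ and $c\in(0,1)$ satisfy $2ar^2\ge1$. There are nested
lattice codes, with $\Lambda$ good for covering, and fundamental
regions $\cF\subset\cB(\sqrt n)$ that attain $\Epk(R,c)$ at rate $R$,
using the scaling \eqref{eq:param} and the closest coset decoder. If
$r\le1-c$, then moreover
$\sup_{\bx\in\cF}\Pe(\bx)\le e^{-na(r^2-c^2)+o(n)}$.
\end{theorem}
The proof is given in Appendix~\ref{app:peak}.

The following comparison is derived in Appendix~\ref{app:compare}.

\begin{corollary}\label{cor:peak}
Under the peak power constraint, and with a suitable fundamental
region, the following hold at every SNR.
\begin{enumerate}
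\item For every $0<R<\Rx$, the mod-$\Lambda$ channel attains an
exponent strictly larger than $\EII(R)$.
\item It attains $\Ex(R)$ at every $0<R\le\Rx$ for which
\begin{equation}\label{eq:cond}
 2-e^{2R}\le\frac{1+\log\rho(R)}{\rho(R)}.
\end{equation}
These rates form an interval $[R_\mathrm{pk},\Rx]$ with
$R_\mathrm{pk}<\min\{\Rx,\frac12\log2\}$.
\item For $\frac12\log2\le R\le\Rx$, it attains $\Ex(R)$ uniformly
over all values of the dither, which can therefore be fixed.
\end{enumerate}
\end{corollary}

For example, at $10$ dB we have $\Rx\approx0.557$ and
$R_\mathrm{pk}<0.16$. At $R=0.2$ the exponent rises from
$\EII\approx0.930$ to $\Ex\approx1.065$.

\section{Upper Bounds and the Role of the Voronoi Region}

The region in Theorem~\ref{thm:avg} leaves both the Voronoi region and
the ball. At high SNR and low rates, both departures are necessary.
The first is forced by convexity: the Voronoi region overlaps its
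translate by any of its own points in at least a fraction $2^{-n}$ of
its volume. The second is forced by the fact that the decoder sees the
dither only through $\by'$.

\begin{theorem}\label{thm:conv}
Consider any sequence of codes with at least two codewords, not
necessarily lattice codes, and let $E=\limsup_n-\frac1n\log\Peb$.
\begin{enumerate}
\item Suppose that $\Lambda$ is good for covering and $\cF=\cV$ meets
the average power constraint. Then, for any receiver that observes
$\by$ and $\bu$,
\begin{equation*}
 E\le\frac{\SNR}{8}+\log2.
\end{equation*}
\item Suppose that $\cF\subset\cB(\sqrt n)$. Then, for any lattices,
any scalings and any decoder that observes only $\by'$,
\begin{equation*}
 E\le\frac{\SNR}{8}+\log\Bigl(1+\frac{\SNR}{4}\Bigr)+1+\frac{2}{\SNR}.
\end{equation*}
\end{enumerate}
\end{theorem}
The proof is given in Appendix~\ref{app:conv}.

For $\SNR>8\log2$, the first bound is less than $\Ex(R)$ at all small
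rates. In this range of SNR, the conjecture of \cite{SEW} therefore
holds for the lattices and regions used there, and a nonlinear
receiver does not close the gap.

The second bound nearly matches Theorem~\ref{thm:peak}. Let $R\to0$ in
\eqref{eq:Epk} and choose $c$ so that $ac=\frac14\log\SNR$. This gives
$\SNR/8+\frac14\log\SNR-O(1)$. Thus the best zero-rate exponent under
the peak constraint exceeds $\SNR/8$ by a term of order $\log\SNR$ as
$\SNR\to\infty$.

The covering hypothesis in the first bound is essential. Consider the
root lattice $A_{q-1}$ for large $q$. Its cosets in the dual lattice
lie, on average, at almost twice the squared distance from the lattice
of a uniformly random point. This is the same factor of two that holds
between orthogonal codewords, and it yields the following.

\begin{theorem}\label{thm:vor}
For every $\SNR>0$ and $E<\SNR/4$, there are nested lattice codes that
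attain $E$ at some positive rate under the average power constraint,
with $\cF=\cV$, $\alpha=1$ and the closest coset decoder. Under this
constraint, no mod-$\Lambda$ scheme attains an exponent above $\SNR/4$
at a positive rate.
\end{theorem}
The proof is given in Appendix~\ref{app:vor}.

\section{Conclusion}

When the fundamental region is adapted to the code and power is
averaged over the dither, linear scaling and reduction modulo a
lattice lose nothing relative to $E_\mathrm{AWGN}(R)$. Three questions
are not settled here. The first is the best exponent under the peak
constraint below $R_\mathrm{pk}$. The second is whether Voronoi
regions of unrestricted lattices attain $\Ex(R)$ at fixed rates in
$(0,\Rx)$. The third is whether the conjecture of \cite{SEW} holds for
Voronoi regions of lattices that are good for covering when
$\SNR\le8\log2$.

\appendices

\section{Proof of Theorem~\ref{thm:avg}}\label{app:avg}

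Write $\Lambda=\Lambda_n$. By \eqref{eq:vol},
$V(\Lambda)=(2\pi e)^{n/2}e^{o(n)}$. Choose a prime $p\in[n,2n]$ and
put
\begin{equation}\label{eq:pkb}
 k=\lceil nR/\log p\rceil,\qquad b=1/(2r^2).
\end{equation}
Let $\alpha_\mathrm{x}=2\cos\theta/(1+\cos\theta)$, which is the
scaling that corresponds to $\cx$. Put
$j=\lceil(1-\alpha_\mathrm{x})p\rceil$ and $\alpha=1-j/p$. For large
$n$ we have $\sqrt n\le j<p$. Define $c$ and $a$ from $\alpha$ by
\eqref{eq:param}. Then $c\ge\cx$ and $c\to\cx$, so
$a/b\ge\rho(R)\ge1$.

\subsection{The Code}

We use a standard ensemble \cite{Loeliger,EZ}. Let $\Lc/\Lambda$ be a
uniformly random $k$-dimensional subspace of
$(\Lambda/p)/\Lambda\cong\FF_p^n$. The rate is at least $R$, and each
point of $(\Lambda/p)\setminus\Lambda$ belongs to $\Lc$ with
probability at most $p^{k-n}$. With $t_+=\max\{t,0\}$, define
\begin{equation*}
 \Theta(\by)=\sum_{\bw\in\Lc\setminus\Lambda}
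 e^{-b(\|\bw+\by\|-1)_+^2}.
\end{equation*}
The cells $\bw+\cV/p$, for $\bw\in\Lambda/p$, tile $\RR^n$, and
$\cV/p\subset\cB(1)$. Hence, for every $\by$,
\begin{equation*}
 \E\,\Theta(\by)\le T\triangleq\frac{p^k}{V(\Lambda)}
 \int_{\RR^n}e^{-b(\|\bt\|-2)_+^2}\,d\bt.
\end{equation*}
For $t\ge0$ we have $(t-2)_+^2\ge(1-n^{-1/2})t^2-4\sqrt n$. Therefore
\begin{equation*}
 T\le e^{nR}(2\pi e)^{-n/2}(\pi/b)^{n/2}e^{o(n)}=e^{-n/2+o(n)}.
\end{equation*}
Fix a lattice $\Lc$ for which
\begin{equation}\label{eq:fix}
 \Theta(\bzero)+\frac1{V(\Lambda)}\int_\cV\Theta(c\bx)\,d\bx\le2T.
\end{equation}

\subsection{The Fundamental Region}

Keep each $\bx\in\cV$ with $\Theta(c\bx)\le e^{\sqrt n}T$. By
\eqref{eq:fix} and Markov's inequality, the remaining points form at
most a fraction $2e^{-\sqrt n}$ of $\cV$.

For a remaining point $\bx$, let $\be=[j\bx]_\cV=j\bx+\lambda$, with
$\lambda\in\Lambda$. Let $j'$ be an integer with $jj'\equiv1\pmod p$.
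Replace $\bx$ by the point $\bx'\in p\cV$ that is congruent to
$\bx+j'\lambda$ modulo $p\Lambda$. Then $\bx'\in\bx+\Lambda$ and
$j\bx'\equiv\be\pmod{p\Lambda}$. Dividing by $p$ gives
\begin{equation}\label{eq:virtual}
 (1-\alpha)\bx'\equiv(1-\alpha)\frac{\be}{j}\pmod\Lambda,
 \qquad\Bigl\|\frac{\be}{j}\Bigr\|\le1.
\end{equation}
The map $\bx\mapsto\bx'$ is a piecewise translation by lattice
vectors. The resulting set $\cF$ is thus a fundamental region with
property 2. Property 1 holds because, for large $n$,
\begin{equation*}
 \E\|\bx\|^2\le n-1+2e^{-\sqrt n}p^2n\le n.
\end{equation*}

\subsection{The Error Probability}

As in Gallager's expurgation \cite{Gallager}, we use
$\sum t_i^{a/b}\le(\sum t_i)^{a/b}$ for $t_i\ge0$. For a point $\bx$
that was kept, Lemma~\ref{lem:pair} gives
$\Pe(\bx)\le e^{ac^2n}\Theta(c\bx)^{a/b}$. For a new point $\bx'$,
\eqref{eq:pe}, \eqref{eq:virtual} and Lemma~\ref{lem:pair} give
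\begin{equation*}
 \Pe(\bx')=\Pe(\be/j)\le e^{ac^2}\Theta(\bzero)^{a/b}.
\end{equation*}
In both cases the error probability is at most
\begin{equation*}
 e^{ac^2n}\bigl(e^{\sqrt n}T\bigr)^{a/b}\le e^{-na(r^2-c^2)+o(n)}.
\end{equation*}
Since $c\to\cx$, property 3 follows from \eqref{eq:key}.

\section{Proof of Theorem~\ref{thm:peak}}\label{app:peak}

We start from a well-behaved nested pair $\Lambda_0\subset L$ and
adjoin the same few random generators to both lattices. Adjoining
generators to complete a covering is an idea of Rogers \cite{Rogers}.
The difficulty here is that each generator creates new competitors as
well as new candidates. We handle the resulting dependence by
extracting linearly independent vectors, in the spirit of Zyablov and
Pinsker \cite{ZP}.

Let $p\in[n,2n]$ be prime and let $k,b$ be as in \eqref{eq:pkb}, so
that $a\ge b$. Fix $\epsilon\in(0,1)$ small enough that
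$r_0=(1-\epsilon)r$ satisfies $r_0^2+c^2\ge r^2$. All $o(n)$ terms
below depend only on $n$ and the fixed parameters.

\subsection{The Initial Lattices}

We use the following theorem of Ordentlich, Regev and Weiss, stated
for tolerance $1/2$.

\begin{prop}[{\cite[Thm.~1.2]{ORW}}]\label{prop:orw}
Let $n>25$ and $0<\eta<1$. Let $K\subset\RR^n$ be a convex body with
$\vol K\ge2^{66}(2/\eta)^{6.5}n^3$. Draw a lattice of unit covolume
from the Haar--Siegel measure. With probability at least $1-\eta$,
every translate of $K$ contains between $\frac12\vol K$ and
$\frac32\vol K$ lattice points.
\end{prop}

Call a lattice $L$ \emph{smooth} if every ball $B$, of any center and
radius, contains at most $5(n^4+\vol B/V(L))$ of its points. This
property is invariant under scaling. Apply Proposition~\ref{prop:orw}
to balls of volume $n^4e^l$ for $l=0,1,2,\dots$. The failure
probabilities sum to $O(n^{-2/13})$. So with probability $1-o(1)$ a
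Haar--Siegel lattice is smooth, and its translates of a ball of volume
$n^4$ cover $\RR^n$.

If $L$ is smooth and $f\ge0$ is nonincreasing, then for all
$\bs\in\RR^n$ and $t_0\ge0$,
\begin{equation}\label{eq:sum}
 \sum_{\by\in\bs+L,\ \|\by\|\ge t_0}f(\|\by\|)
 \le5n^4f(t_0)+\frac{5}{V(L)}\int_{\RR^n}f(\|\by\|)\,d\by.
\end{equation}
To see this, apply smoothness to the ball $\{\by:f(\|\by\|)>h\}$ and
integrate over $0<h<f(t_0)$.

Let $\Lambda_0$ be a Haar--Siegel lattice, scaled so that
$\vol\cB(\sqrt n-1)=n^4V(\Lambda_0)$. Let $L/\Lambda_0$ be a uniformly
random $k$-dimensional subspace of $H=(\Lambda_0/p)/\Lambda_0$. Then
\begin{equation}\label{eq:covols}
 V(\Lambda_0)=(2\pi e)^{n/2}e^{o(n)},\qquad
 V(L)=(2\pi er^2)^{n/2}e^{o(n)}.
\end{equation}
The law of $L$ is invariant under $\mathrm{SL}_n(\RR)$, so it is also
Haar--Siegel up to scale. By Siegel's mean value theorem
\cite{Siegel}, the expected number of nonzero points of $L$ in
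$\cB(r_0\sqrt n)$ is $\vol\cB(r_0\sqrt n)/V(L)$, which tends to zero.

We may therefore fix $\Lambda_0\subset L$ such that both are smooth,
$\Lambda_0$ has covering radius at most $\sqrt n-1$, and $L$ has no
nonzero point in $\cB(r_0\sqrt n)$. Let $\cV_0$ be the Voronoi region
of $\Lambda_0$.

Let $\bg$ be uniform on $H$. Each point of $\Lambda_0/p$ lies in
$\bg+L$ with probability $p^{k-n}$, and $\cV_0/p\subset\cB(1)$. Hence,
for any ball $B$ of radius $r_0\sqrt n$,
\begin{equation}\label{eq:hit}
 \pr\bigl((\bg+L)\cap B\ne\emptyset\bigr)
 \le\frac{\vol\cB(r_0\sqrt n+1)}{V(L)}=(1-\epsilon)^ne^{o(n)}.
\end{equation}

\subsection{A Single Candidate}

For $0\le\xi\le1$, put
\begin{equation*}
 \delta=\delta(\xi)=(1-\epsilon)
 \min\Bigl\{r,\sqrt{(1-c)^2+\xi^2}\Bigr\}\le r_0.
\end{equation*}
Let $\cD_\xi$ be the set of pairs $(\bx,\bw)$ such that
\begin{equation}\label{eq:D}
 \|\bx\|\le\sqrt n,\quad\|\bw\|\ge r_0\sqrt n,\quad
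 \|\bw+\bx\|\ge\xi\sqrt n,\quad\|\bw+c\bx\|\le\delta\sqrt n.
\end{equation}
Call $(\bu,\bs)$ \emph{$\xi$-bad} if $(\bu+\Lambda_0)\times(\bs+L)$
meets $\cD_\xi$. This depends only on $\bu$ and $\bs$ modulo
$\Lambda_0$.

\begin{lemma}\label{lem:bad}
Let $\bg$ be uniform on $H$ and let $n$ be large. For all
$\bu,\bs\in\RR^n$, $\xi\in[0,1]$ and $t\in\FF_p$, each of the pairs
$(\bu,\bg)$ and $(\bu+\bg,\bs+t\bg)$ is $\xi$-bad with probability at
most $e^{-\epsilon^2n/7}$.
\end{lemma}

\begin{IEEEproof}
By smoothness, $\bu+\Lambda_0$ has at most $e^{o(n)}$ points in
$\cB(\sqrt n)$. Applying \eqref{eq:hit} to each of them proves the
claim for the first pair.

For the second pair we use Thue's pigeonhole argument. Two of the more
than $p$ integer pairs $(i',j')\in[0,\sqrt p]^2$ give the same value
of $i'-j't$ in $\FF_p$. Subtracting them and removing common factors,
we find coprime integers $i,j$ with
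\begin{equation*}
 |i|\le\sqrt p,\qquad1\le j\le\sqrt p,\qquad i\equiv jt\pmod p.
\end{equation*}
Thus $(\bg,t\bg)$ has the same law as $(j\bg,i\bg)$.

Add to $\bg$ an independent vector $\be$ that is uniform on $\cV_0/p$.
The sum $\tilde\bg$ is uniform on $\RR^n/\Lambda_0$, and both
$\|i\be\|$ and $\|j\be\|$ are at most $\sqrt{n/p}\le1$. Let $\cD^+$ be
defined by relaxing each inequality in \eqref{eq:D} by $2$. The
required probability is at most the expected number $N$ of points of
\begin{equation*}
 (\bu+j\tilde\bg+\Lambda_0)\times(\bs+i\tilde\bg+L)
\end{equation*}
in $\cD^+$.

The first factor is a uniformly shifted copy of $\Lambda_0$. Given
that it contains $\bx$, the vector $\tilde\bg$ is uniform over the
$j^n$ classes $(\bx-\bu+\lambda)/j$, with
$\lambda\in\Lambda_0/j\Lambda_0$. The sets $i\lambda/j+L$ are the
$j^n$ distinct cosets of $L$ in $L/j$. Indeed, $i\lambda/j\in L$
implies $\lambda/j\in L$ because $\gcd(i,j)=1$. This in turn implies
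$\lambda/j\in\Lambda_0$, because $pL\subset\Lambda_0$ and
$\gcd(p,j)=1$. Consequently
\begin{equation*}
 N=\frac{1}{j^nV(\Lambda_0)}\sum_{\by\in\bs-(i/j)\bu+L/j}
 \vol\bigl\{\bx:(\bx,\by+(i/j)\bx)\in\cD^+\bigr\}.
\end{equation*}

Put $\tau=c+i/j$, so that $\bw=\by+(i/j)\bx$ satisfies
$\bw+c\bx=\by+\tau\bx$. Define
\begin{equation*}
 \zeta=\begin{cases}
 r_0&\text{if }(i,j)=(0,1),\text{ in which case }\by=\bw,\\
 \xi&\text{if }(i,j)=(-1,1),\text{ in which case }\by=\bw+\bx,\\
 0&\text{otherwise.}
 \end{cases}
\end{equation*}
Only points with $\|\by\|\ge t_0=(\zeta\sqrt n-2)_+$ contribute to
$N$. Let $\mathbf G$ be a standard Gaussian vector and let
\begin{equation*}
 f(\|\by\|)=\pr\bigl(\|\by+\tau\mathbf G\|\le\delta\sqrt n+2\bigr).
\end{equation*}
The function $f$ is nonincreasing, and its integral over
$\by\in\RR^n$ is $\vol\cB(\delta\sqrt n+2)$. By \eqref{eq:covols}, the
constant $1/V(\Lambda_0)$ is at most $e^{o(n)}$ times the density of
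$\mathbf G$ throughout $\cB(\sqrt n+2)$. Applying \eqref{eq:sum} to
$L/j$, whose covolume is $j^{-n}V(L)$, we obtain
\begin{equation}\label{eq:N}
 N\le e^{o(n)}\bigl(j^{-n}f(t_0)+(1-\epsilon)^n\bigr).
\end{equation}
This proves the claim if $j\ge2$.

Suppose that $j=1$, and let $M=\zeta^2+\tau^2$. Then
$\delta^2\le(1-\epsilon)^2M$. For $i=0$ this follows from
$r_0^2+c^2\ge r^2$, for $i=-1$ from the definition of $\delta$, and for
all other $i$ from $|\tau|\ge1\ge r$. Since $\delta$ is bounded away
from zero, $(\delta\sqrt n+4)^2\le(1-\epsilon)Mn$ for large $n$.
Comparing with the vector $(\zeta,\dots,\zeta)$ gives
\begin{equation*}
 f(t_0)\le\pr\Bigl(\sum_{l=1}^nX_l\le(1-\epsilon)Mn\Bigr),
 \qquad X_l=(\zeta+\tau G_l)^2.
\end{equation*}
Here $X_l\ge0$, $\E X_l=M$ and $\E X_l^2\le3M^2$. Thus
$\E e^{-sX_l}\le e^{-sM+3s^2M^2/2}$ for $s\ge0$. The Chernoff bound
with $s=\epsilon/(3M)$ gives $f(t_0)\le e^{-\epsilon^2n/6}$, and the
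claim follows from \eqref{eq:N}.
\end{IEEEproof}

\subsection{Many Candidates}

Let $m=\lfloor n^{1/3}\rfloor$, and let $\bg_1,\dots,\bg_{2m}$ be
independent and uniform on $H$. For $\nu\in\FF_p^{2m}$, write
$\bg(\nu)$ for the linear combination of the $\bg_l$ with coefficient
vector $\nu$. Define
\begin{equation*}
 \Lambda=\bigcup_\nu\bigl(\bg(\nu)+\Lambda_0\bigr),\qquad
 \Lc=\bigcup_\nu\bigl(\bg(\nu)+L\bigr).
\end{equation*}
We claim that the following hold with probability $1-o(1)$.
\begin{itemize}
\item[(i)] For every $\nu\ne0$, the coset $\bg(\nu)+L$ misses
$\cB(r_0\sqrt n)$.
\item[(ii)] For every $\bu\in H$ and $\xi\in\{0,1/n,\dots,1\}$, there
is an index $l$ such that $(\bu+\bg_l,\bg(\nu))$ is not $\xi$-bad for
any $\nu$.
\end{itemize}
Statement (i) follows from \eqref{eq:hit}, since $p^{2m}=e^{o(n)}$.

For (ii), fix $\bu$, $\xi$ and vectors
$\nu_1,\dots,\nu_{2m}\in\FF_p^{2m}$. We bound the probability that
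$(\bu+\bg_l,\bg(\nu_l))$ is $\xi$-bad for every $l$. Start with the
subspace $S=\{0\}$ and repeat the following step $m$ times: select an
index $l$ whose unit vector $e_l$ is not in $S$, and then adjoin $e_l$
and $\nu_l$ to $S$. Such an index exists because $\dim S\le2m-2$
before each step. The selection does not depend on the random
generators.

At the start of a step, condition on $\bg(\nu)$ for all $\nu\in S$.
This determines the pairs selected earlier, and leaves $\bg_l$ uniform.
There are two cases.
\begin{itemize}
\item If $\nu_l\notin S+\FF_pe_l$, then $\bg(\nu_l)$ is uniform even
after conditioning on $\bg_l$. The first case of Lemma~\ref{lem:bad}
applies.
\item Otherwise $\bg(\nu_l)=\bs+t\bg_l$, with $t$ fixed and $\bs$
determined by the conditioning. The second case of Lemma~\ref{lem:bad}
applies.
\end{itemize}
Hence all $m$ selected pairs are bad with probability at most
$e^{-\epsilon^2nm/7}$. By a union bound over $\bu$, $\xi$ and
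$\nu_1,\dots,\nu_{2m}$, statement (ii) fails with probability at most
\begin{equation*}
 p^n(n+1)\,p^{4m^2}e^{-\epsilon^2nm/7}\to0.
\end{equation*}

Fix generators that satisfy (i) and (ii). By (i), $\Lc$ has no nonzero
point in $\cB(r_0\sqrt n)$, and $|\Lc/L|=|\Lambda/\Lambda_0|=p^{2m}$.
Thus $|\Lc/\Lambda|=p^k$, and the rate is at least $R$. The lattice
$\Lambda$ contains $\Lambda_0$ with index $e^{o(n)}$, so it is good
for covering.

\subsection{The Fundamental Region and the Error Probability}

Consider a coset $\bu+\Lambda$ contained in $\Lambda_0/p$. Let $\xi$
be the largest multiple of $1/n$ with $\xi\sqrt n\le\dist(\bu,\Lc)$,
and note that $\xi\le1$. Take $l$ from (ii), and choose
\begin{equation*}
 \bx_0\in(\bu+\bg_l+\Lambda_0)\cap\cB(\sqrt n-1).
\end{equation*}
Then $\bx_0\in\bu+\Lambda$. For every nonzero $\bw\in\Lc$, the pair
$(\bx_0,\bw)$ satisfies the first three conditions in \eqref{eq:D}. By
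(ii) it violates the fourth, so $\|\bw+c\bx_0\|>\delta(\xi)\sqrt n$.

Let $\cF$ be the union of the cells $\bx_0+\cV_0/p$, with one cell for
each such coset. This is a fundamental region of $\Lambda$, and it
lies in $\cB(\sqrt n)$. For $\bx$ in the cell of $\bx_0$ and nonzero
$\bw\in\Lc$,
\begin{equation*}
 \|\bw+c\bx\|\ge t_1\triangleq\delta(\xi)\sqrt n-1,\qquad
 \dist(\bx,\Lc)\le\xi\sqrt n+2.
\end{equation*}
Apply \eqref{eq:sum} with $f(t)=e^{-bt^2}$ to each of the $p^{2m}$
cosets of $L$ in $\Lc$. Since $a\ge b$ and $bt_1^2\le n/2$,
\begin{equation*}
 \sum_{\bw\in\Lc\setminus\{\bzero\}}e^{-a\|\bw+c\bx\|^2}
 \le e^{-(a-b)t_1^2}\,e^{o(n)}\bigl(e^{-bt_1^2}+e^{-n/2}\bigr)
 \le e^{-at_1^2+o(n)}.
\end{equation*}
Also $\delta(\xi)^2\ge\min\{r^2,(1-c)^2+\xi^2\}-2\epsilon$.
Lemma~\ref{lem:pair} therefore gives, uniformly on $\cF$,
\begin{equation}\label{eq:point}
 \Pe(\bx)\le e^{na(c^2+2\epsilon)+o(n)}
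 \Bigl(e^{-nar^2}+e^{-na(1-c)^2}e^{-a\dist(\bx,\Lc)^2}\Bigr).
\end{equation}
If $r\le1-c$, the first term in parentheses dominates for every $\bx$.
In general, $\bx$ is uniform modulo $\Lc$, so
\begin{equation*}
 \E\,e^{-a\dist(\bx,\Lc)^2}\le\frac{(\pi/a)^{n/2}}{V(\Lc)}
 =(2ear^2)^{-n/2}e^{o(n)}.
\end{equation*}
Averaging \eqref{eq:point} gives the exponent $\Epk(R,c)-2a\epsilon$.
Letting $\epsilon$ tend to zero slowly enough with $n$ proves both
assertions.

\section{Proof of Corollary~\ref{cor:peak}}\label{app:compare}

Denote the two terms in \eqref{eq:Epk} by $E_1$ and $E_2$.

For part 1, take $d$ as in \eqref{eq:EII} and put
\begin{equation*}
 h=d\sqrt{1-d^2/4},\qquad\kappa=\frac1{4-d^2},\qquad
 a=\frac{\SNR}{8}+\kappa,\qquad c=\frac\kappa a.
\end{equation*}
These values are consistent with \eqref{eq:param}, and
$\EII(R)=\SNR\,d^2/8+\log(r/h)$. The quantity
\begin{equation*}
 2a-\frac1{h^2}=\frac{\SNR}{4}+\frac1{4-d^2}-\frac1{d^2}
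\end{equation*}
increases with $d$ and vanishes at $\dcr$. Hence $2ah^2\ge1$ and
$c\le2\kappa h^2=d^2/2$, with equality in both when $d=\dcr$.

Suppose that $d=r$. Then $h<r$ and $\kappa\le1/3$, and
\begin{align*}
 E_1-\frac{\SNR}{8}d^2&=\kappa(r^2-c)\ge\frac{\kappa r^2}{2}
 =\frac12\Bigl(\frac{r^2}{h^2}-1\Bigr),\\
 a(1-2c)+\frac12&=\frac{\SNR}{8}-\kappa+\frac12>\frac{\SNR}{8}d^2.
\end{align*}

Suppose instead that $d=\dcr$. Then $h^2=2c-c^2$, and $2ah^2=1$ reads
$\SNR\,h^2=4\sqrt{1-h^2}$. By \eqref{eq:rho}, $h=e^{-\Rx}<r$. Moreover
$\SNR\,d^2/8=a(h^2-c^2)$, so
\begin{align*}
 E_1-\frac{\SNR}{8}d^2&=a(r^2-h^2)
 =\frac12\Bigl(\frac{r^2}{h^2}-1\Bigr),\\
 a(1-2c)+\frac12&=\frac{\SNR}{8}d^2+a(1-c)^2>\frac{\SNR}{8}d^2.
\end{align*}

In both cases $2ar^2\ge r^2/h^2>1$, so Theorem~\ref{thm:peak} applies.
We have $E_1>\EII(R)$ because $\frac12(r^2/h^2-1)>\log(r/h)$. We have
$E_2>\EII(R)$ because $E_2\ge a(1-2c)+\frac12+\log(r/h)$.

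For part 2, take $c=\cx$. Then $2ar^2=\rho(R)\ge1$, $E_1=\Ex(R)$ and
\begin{equation*}
 2(E_2-E_1)=1+\log\rho(R)-\rho(R)\bigl(2-e^{2R}\bigr).
\end{equation*}
This is nonnegative exactly when \eqref{eq:cond} holds. On $(0,\Rx]$
the left side of \eqref{eq:cond} decreases and the right side
increases. The inequality fails as $R\to0$ and is strict at
$R=\min\{\Rx,\frac12\log2\}$. This gives the stated interval.

For part 3, note that $r\le1-\cx$ is equivalent to $R\ge\frac12\log2$,
and use the last assertion of Theorem~\ref{thm:peak}.

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Fix two codewords $\bv_1,\bv_2$. Let $\bx_i(\bu)=[\bv_i-\bu]_\cF$, let
$P_i(\bu)$ be the error probability given $\bv_i$ and $\bu$, and let
$P_i$ be its mean. Since $\Peb$ is the average of $(P_1+P_2)/2$ over
all pairs, it suffices to bound $P_1+P_2$ from below. Let $Q$ be the
standard Gaussian tail function. In any test between two signals at
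distance at most $\Delta$, observed in the noise $\bz$, the two error
probabilities sum to at least $2Q(\Delta\sqrt{\SNR}/2)$.

For part 1, recall that a ball has the smallest second moment among
sets of its volume. So the effective radius of $\Lambda$ is at most
$\sqrt{n+2}$, and its covering radius is at most $\sqrt n(1+o(1))$.
The same bound applies to the norm of $\bw=[\bv_1-\bv_2]_\cV$.

Let $\cV^\circ$ be the interior of $\cV$. By convexity and symmetry,
both sets $(\cV^\circ\pm\bw)/2$ lie in $\cV^\circ$. With probability
$2^{-n}$ we have $\bx_1(\bu)\in(\cV^\circ+\bw)/2$. In that event
$\bx_1(\bu)-\bw\in\cV^\circ$, so $\bx_2(\bu)=\bx_1(\bu)-\bw$.
Therefore
\begin{equation*}
 P_1+P_2\ge2^{1-n}Q\bigl(\|\bw\|\sqrt{\SNR}/2\bigr)
 \ge e^{-n(\SNR/8+\log2)-o(n)}.
\end{equation*}

For part 2, fix $\eta>0$. Let $\bt$ be uniform on $\cB(\eta\sqrt n)$
and independent of $\bu$. Put $\bs=\bx_1(\bu)+\bt$ and
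$\bu'=[\bu+\alpha\bs]_\cF$. The law of $(\bu,\bs)$ is at most
$(1+1/\eta)^n$ times the uniform law on
$\cF\times\cB((1+\eta)\sqrt n)$. Under the latter, $\bu'$ is uniform
on $\cF$. Hence $\E P_2(\bu')\le(1+1/\eta)^nP_2$.

With codeword $\bv_1$ and dither $\bu$, the decoder observes
$\bu+\alpha(\bx_1(\bu)+\bz)$ modulo $\Lambda$. With codeword $\bv_2$
and dither $\bu'$, it observes
$\bu+\alpha(\bx_1(\bu)+\bt+\bx_2(\bu')+\bz)$ modulo $\Lambda$. For
fixed $(\bu,\bt)$ it thus performs a test between two signals at
distance $\|\bt+\bx_2(\bu')\|\le(1+\eta)\sqrt n$. Averaging over
$(\bu,\bt)$ gives
\begin{equation*}
 P_1+P_2\ge2(1+1/\eta)^{-n}\,Q\bigl((1+\eta)\sqrt{n\,\SNR}/2\bigr).
\end{equation*}
So $E\le(1+\eta)^2\SNR/8+\log(1+1/\eta)$. Take $\eta=4/\SNR$.

\section{Proof of Theorem~\ref{thm:vor}}\label{app:vor}

Let $q$ be prime, and let $A=A_{q-1}$ be the $(q-1)$-dimensional
lattice of vectors in $\ZZ^q$ with coordinate sum zero. We use two
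facts from \cite[Chs.~4 and 21]{CS}. First, the quotient $A^*/A$ of
the dual lattice by $A$ is cyclic of order $q$, and its class
$i\in\{0,\dots,q-1\}$ has minimal squared norm $\omega(i)=i(q-i)/q$.
Second, the mean squared norm over the Voronoi region of $A$ is
\begin{equation*}
 I=\frac{q-1}{12}+\frac{q-1}{6q}=\frac{(q-1)(q+2)}{12q}.
\end{equation*}
The mean of $\omega$ is $\mu=(q^2-1)/(6q)$, so that
$\mu/I=2(q+1)/(q+2)$.

Fix $0<\eta<1$ and $0<\epsilon<1/q$, and let
$m=\lfloor\epsilon n\rfloor$. Give a word $(i_1,\dots,i_m)\in\FF_q^m$
the weight $\sum_l\omega(i_l)$. We have $0\le\omega\le q/4$ and
$\mu\ge q/8$. By Hoeffding's inequality, a uniform word has weight
below $(1-\eta)\mu m$ with probability at most $e^{-\eta^2m/2}$. A
random generator matrix and a union bound thus give a linear code of
dimension $\lfloor\eta^2m/(4\log q)\rfloor$ whose nonzero words all
have weight at least $(1-\eta)\mu m$. Let $\Gamma$ be its preimage in
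$(A^*)^m$.

With $n'=n-m(q-1)$ and $\beta^2=(n-1)/(mI)$, define the orthogonal
sums
\begin{equation*}
 \Lambda=\beta A^m\oplus n^{-1/2}\ZZ^{n'},\qquad
 \Lc=\beta\Gamma\oplus n^{-1/2}\ZZ^{n'}.
\end{equation*}
The mean squared norm over the Voronoi region of $\Lambda$ is
$n-1+n'/(12n)\le n$. The rate tends to $\eta^2\epsilon/4>0$. Every
vector of $\beta(\Gamma\setminus A^m)$ has squared norm at least
\begin{equation*}
 D^2=\beta^2(1-\eta)\mu m=2(1-\eta)\frac{q+1}{q+2}(n-1).
\end{equation*}

Take $\alpha=1$, so that there is no self-noise. The last summand
contributes equally to the squares of both distances in \eqref{eq:pe},
and can be ignored. Let $\vartheta=\sum_{\bw\in A^*}e^{-\|\bw\|^2}$,
which depends only on $q$. Since $\beta^{-2}\to\epsilon I$, we have
$\beta^{-2}\le\SNR/8$ when $\epsilon$ is small and $n$ is large. The
union bound then gives
\begin{equation*}
 \Peb\le\sum_{\bw\in\beta(\Gamma\setminus A^m)}e^{-\SNR\|\bw\|^2/8}
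 \le e^{-(\SNR/8-\beta^{-2})D^2}\,\vartheta^m.
\end{equation*}
The exponent is therefore at least
\begin{equation*}
 (1-\eta)\frac{q+1}{q+2}\Bigl(\frac{\SNR}{4}-2\epsilon I\Bigr)
 -\epsilon\log\vartheta.
\end{equation*}
This exceeds $E$ if we first choose $q$ large and $\eta$ small, and
then choose $\epsilon$ small.

The converse is the usual Plotkin argument, as in \cite{Shannon}. For
a code with $M$ codewords and any dither,
$\sum_{i\ne j}\|\bx_i-\bx_j\|^2\le2M\sum_i\|\bx_i\|^2$. The mean of
$\|\bx_i-\bx_j\|^2$ over pairs and dithers is thus at most
$2nM/(M-1)$. By Markov's inequality and the two-signal bound of
Appendix~\ref{app:conv}, for every $\eta>0$,
\begin{equation*}
 \Peb\ge\frac{\eta}{1+\eta}\,
 Q\left(\sqrt{\frac{(1+\eta)\,nM\,\SNR}{2(M-1)}}\right).
\end{equation*}
At a positive rate $M\to\infty$, so the exponent is at most
$(1+\eta)\SNR/4$. Let $\eta\to0$.

\end{document}
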